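# AN EXACT TEST FOR THE RATE OF CONVERGENCE IN THE GLIVENKO–CANTELLI THEOREM UNDER STRONG MIXING

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $(X_n)_{n\ge1}$ be random vectors in $\mathbb R^p$, where $\mathbb R^p$ carries the coordinatewise order. Put

$$F_n(x)=n^{-1}\sum_{i=1}^n 1_{[X_i\le x]},\qquad D_n=\sup_{x\in\mathbb R^p}|F_n(x)-EF_n(x)|.$$

If the $X_i$ share a distribution function $F$, then $EF_n=F$. For independent observations with a common law, $D_n=O((n^{-1}\log\log n)^{1/2})$ with probability one (Chung [5], Kiefer [11]).

For $\alpha$-mixing observations with a bounded density, Rahmania [13] obtained the rate $(n^{-1}k_n\log n)^{1/2}$ on compact sets, where $k_n$ is a block length. The hypotheses of that theorem force $\alpha(n)$ to decrease faster than every power of $n$.

For stationary sequences, the rate of the independent case follows from the strong approximations initiated by Berkes and Philipp [2]. These require $\alpha(n)=O(n^{-\gamma})$ with $\gamma>3$ if $p=1$ (Yoshihara [16]), and with $\gamma>p+2$ in general (Dhompongsa [8]). Under absolute regularity, $\beta(n)=O(n^{-\gamma})$ with $\gamma>1$ is enough (Dedecker, Merlevède and Rio [6]). For $p=1$ and $\alpha(n)=O(n^{-\gamma})$ with $\gamma\le1$, Zähle [17] proved $D_n=o(n^{-r})$ for $r<\gamma/2$, assuming a common law but not stationarity.

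More is known about sums of real variables. We mention the Marcinkiewicz–Zygmund laws of Berbee [1] and Rio [14], the law of the iterated logarithm in [15, Chapter 6], and the Fuk–Nagaev inequality of [7].

The purpose of this paper is to treat all mixing rates at once. We fix any nonincreasing bound on $\alpha(n)$ which tends to zero, and any sequence with $\theta_n\downarrow0$ and $\sqrt n\,\theta_n\uparrow\infty$. We give a necessary and sufficient condition for $D_n=O(\theta_n)$ to hold with probability one for every process which obeys the bound. We then solve the same problem for stationary processes, where the answer is different. The conditions do not depend on $p$, and nothing is assumed about the marginal laws.

When the bound is convex and not summable, we also find the best constant. For instance, if $\alpha(n)\le c/(n\log n)$ for large $n$, then

$$\limsup_{n\to\infty}\frac{\sqrt n\,D_n}{\log\log n}\le2\sqrt c\quad\text{with probability one},$$

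and no smaller constant is valid for all such processes. Our test is modelled on that of Einmahl and Li [9] for sums of independent variables with infinite variance.

**2. Results.** Write $\mathcal M_j^k=\sigma(X_i,\ j\le i\le k)$ and

$$\alpha(n)=\sup_k\ \sup_{A\in\mathcal M_1^k,\ B\in\mathcal M_{k+n}^\infty}|P(A\cap B)-P(A)P(B)|,$$

$$\beta(n)=\sup_k E\Big\{\sup_{B\in\mathcal M_{k+n}^\infty}|P(B\mid\mathcal M_1^k)-P(B)|\Big\}.$$

The last expectation is the total variation distance between the joint law of past and future and the product of their laws. We use three assumptions.

(H1) The function $a:[0,\infty)\to[0,1]$ is nonincreasing and tends to $0$.

(H2) The positive sequence $\theta_n$ is nonincreasing and tends to $0$, while $\sqrt n\,\theta_n$ is nondecreasing and tends to $\infty$.

(H3) (a) $\beta(n)\le2a(n)$ for all $n\ge1$. (b) $\alpha(n)\le a(n)$ for all $n\ge1$.

Since $2\alpha(n)\le\beta(n)$, (H3a) implies (H3b). Put

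$$V(x)=\frac14+2\int_0^xa(u)\,du,\qquad b_n=n\theta_n,\qquad t_n=\frac{n\theta_n^2}{V(b_n)}.$$

Given weights $w_n\ge0$, define

$$J=\sum_{n\ge1}w_n\frac{a(b_n)}{\theta_n},\qquad \Lambda=\inf\Big\{K>0:\ \sum_{n\ge1}w_n\exp(-K^2t_n/2)<\infty\Big\},\tag{2.1}$$

with $\inf\emptyset=\infty$.

**Theorem 1.** *Assume (H1) and (H2), and take $w_n=1/n$.*

*(i) If $J<\infty$, every sequence satisfying (H3b) has*

$$\limsup_{n\to\infty}\theta_n^{-1}D_n\le\Lambda\quad\text{with probability one.}\tag{2.2}$$

*(ii) If $J<\infty$, there is a sequence satisfying (H3a), with each $X_i$ uniform on $[0,1]^p$, such that*

$$\limsup_{n\to\infty}\theta_n^{-1}D_n\ge\kappa\Lambda\quad\text{with probability one,}\tag{2.3}$$

*where $\kappa>0$ depends only on $a$. If $\int_0^\infty a=\infty$, any $\kappa\in(0,2^{-1/2})$ may be prescribed. If moreover $a(x)$ is convex for large $x$, any $\kappa\in(0,1)$ may be prescribed.*

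*(iii) If $J=\infty$, there is a sequence satisfying (H3a), with each $X_i$ uniform on $[0,1]^p$, such that $\limsup\theta_n^{-1}D_n=\infty$ with probability one.*

**Theorem 2.** *Assume (H1) and (H2), and take $w_n=\theta_n/\theta_{n+1}-1$. Then (i), (ii) and (iii) hold with "sequence" replaced throughout by "strictly stationary sequence".*

Thus, in either setting, $D_n=O(\theta_n)$ with probability one for all sequences satisfying (H3b) if and only if $J<\infty$ and $\Lambda<\infty$. For $D_n=o(\theta_n)$, the condition is $J<\infty$ and $\Lambda=0$. These criteria are unchanged if one imposes (H3a) and a bounded density. The optimality refers to the whole class of sequences; a particular sequence may converge faster.

We list some special cases. The formulas are meant for large $x$ and $n$, and in cases 1) to 4) the two theorems give the same answer.

1) If $\sum\alpha(k)<\infty$, take $a(x)=\alpha(\lceil x\rceil)$ for $x>0$. Then, with probability one,

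$$\limsup_{n\to\infty}\Big(\frac n{\log\log n}\Big)^{1/2}D_n\le\Big(\frac12+4\sum_{k\ge1}\alpha(k)\Big)^{1/2}.$$

In this case we claim optimality of the constant only up to the factor $\kappa$.

2) If $a(x)=c/(x\log x)$ and $\theta_n=n^{-1/2}\log\log n$, then $J<\infty$ and $t_n\sim(2c)^{-1}\log\log n$. Hence $\Lambda=2\sqrt c$, and this constant is best possible.

3) If $a(x)=1/x$, take $\theta_n=(n^{-1}\log n)^{1/2}(\log\log n)^\delta$. The critical value of $\delta$ is $1/2$.

4) If $a(x)=x^{-\gamma}$ with $0<\gamma<1$, take $\theta_n=n^{-\gamma/(1+\gamma)}(\log n)^\delta$. The critical value of $\delta$ is $1/(1+\gamma)$.

5) If $a(x)=(\log x)^{-\gamma}$, take $\theta_n=(\log n)^{1-\gamma}(\log\log n)^\delta$ with $\gamma>1$ in Theorem 1, and $\theta_n=(\log n)^{-\gamma}(\log\log n)^\delta$ with $\gamma>0$ in Theorem 2. The critical value of $\delta$ is $1$ in both, so stationarity gains a factor $\log n$.

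In cases 3) to 5), $J<\infty$ and $\Lambda=0$ when $\delta$ exceeds the critical value. Otherwise $J=\infty$.

**3. Proofs.** The upper bounds rest on two deviation inequalities for $D_n$, Lemmas 5 and 6. The lower bounds use the theorem of Einmahl and Li and explicit examples.

For an interval $I$ of integers and a bounded function $g$, put

$$S_I(g)=\sum_{i\in I}\big(g(X_i)-Eg(X_i)\big),\qquad \|S_I\|=\sup_A|S_I(1_A)|,$$

where $A$ runs over the orthants $\{y:y\le x\}$. Thus $mD_m=\|S_{(0,m]}\|$. Put also

$$\bar a(x)=x^{-2}\Big(1+\int_0^xu\,a(u)\,du\Big).$$

The functions $\bar a(x)$ and $V(x)/x$ are nonincreasing, $x^2\bar a(x)$ is nondecreasing, and

$$a(x)\le2\bar a(x),\qquad a(x)\le V(x)/(2x).\tag{3.1}$$

In Lemmas 1 to 6 we assume (H1) and (H3b). Let $Y$ be $\mathcal M_{m+q}^\infty$-measurable, with values in an interval of length $h$. Integrating the definition of $\alpha(q)$ over the level sets of $Y$ gives

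$$E\big(E(Y\mid\mathcal M_1^m)-EY\big)^+=\tfrac12E\big|E(Y\mid\mathcal M_1^m)-EY\big|\le h\,a(q).\tag{3.2}$$

Hence $|\mathrm{Cov}(Y,Y')|\le hh'a(q)$ if $Y'$ is $\mathcal M_1^m$-measurable with values in an interval of length $h'$. In particular,

$$ES_I(1_A)^2\le|I|\,V(|I|).\tag{3.3}$$

The first lemma adapts the stopping argument of Hoffmann-Jørgensen [10]. See Bücher [4] for a related inequality of Ottaviani type under strong mixing.

**Lemma 1.** *Cut $(0,n]$ into consecutive blocks $I_1,\dots,I_k$ and put $\chi=\sum_{j<k}a(|I_j|)$. For each interval $I\subset(0,n]$, let $\Phi(I)$ be a real measurable function of $(X_i)_{i\in I}$. Assume that $\Phi(\emptyset)=0$ and that $\Phi(I\cup I')\le\Phi(I)+\Phi(I')$ for adjacent intervals. Let $W_i=\max_{i\le m\le n}\Phi((i,m])$, and let $\Delta$ be the maximum of $\Phi$ over the subintervals, possibly empty, of the blocks. If $u\ge0$ and $P(W_i>u)\le\delta\le1$ for all $i$, then for every integer $r\ge1$,*

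$$P\big(W_0>r(u+2\Delta)\big)\le\delta^r+r\chi.$$

*Proof.* Start at $i=0$. Say that a passage occurs at the first $m$ for which $\Phi((i,m])>u$. If $m\in I_j$ with $j\le k-2$, start again from $i=\max I_{j+1}$; otherwise stop.

From a starting point up to the next one (or up to $n$, if there is none), subadditivity gives $\Phi((i,\cdot\,])\le u+2\Delta$. So the event in the lemma requires at least $r$ passages.

Let $P_l$ be the probability of at least $l$ passages. The event that the $l$-th passage lies in $I_j$ depends only on the observations up to $\max I_j$. A further passage then requires $W_{\max I_{j+1}}>u$, which depends only on the observations after $I_{j+1}$. Summing over $j$ gives $P_{l+1}\le\delta P_l+\chi$. Since $P_1\le\delta$, the result follows. ∎

For a finite nonempty family $\mathcal D$ of orthants, let $\partial\mathcal D=\bigcup\mathcal D\setminus\bigcap\mathcal D$.

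**Lemma 2.** *Let $Q$ be a finite measure on $\mathbb R^p$ and $0<\varepsilon<1$. Then $\mathcal D$ can be partitioned into at most $(2p/\varepsilon)^p$ families $\mathcal D'$ with $Q(\partial\mathcal D')\le\varepsilon Q(\partial\mathcal D)$.*

*Proof.* Since $\partial\mathcal D'\subset\partial\mathcal D$, we may suppose that $Q$ is a probability carried by $\partial\mathcal D$. Let $G_1,\dots,G_p$ be its marginal distribution functions. Group the vertices $x$ of the orthants according to the value of $(\lfloor pG_j(x_j)/\varepsilon\rfloor)_{j\le p}$. For each group, $\partial\mathcal D'$ is covered by the $p$ slabs $\{y:\min x_j<y_j\le\max x_j\}$, and each slab has mass at most $\varepsilon/p$. ∎

For fixed $n$, put

$$\Phi_{\mathcal D}(I)=\max_{A,A'\in\mathcal D}|S_I(1_A-1_{A'})|,\qquad \Omega(\mathcal D)=\max_{m\le n}\Phi_{\mathcal D}((0,m]).$$

Lemma 1 applies to $\Phi_{\mathcal D}$, with $W_0=\Omega(\mathcal D)$ and $W_i\le2\Omega(\mathcal D)$.

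The next lemma bounds $\Omega(\mathcal D)$ without a logarithmic loss. It controls variances by an auxiliary measure, as in [15, Chapters 7 and 8], and proceeds by subdivision, as in the maximal inequalities of Billingsley [3]. The induction is carried out on medians, so that the mixing errors do not accumulate.

**Lemma 3.** *There are positive constants $\delta_0$ and $K_0$, depending only on $p$, with the following property. Let $n,q$ be positive integers with $na(q)/q\le\delta_0$, and let $\mathcal C$ be a finite family of orthants. Then there is a measure $Q$ of mass at most $9nV(q)$ such that, for all nonempty $\mathcal D\subset\mathcal C$,*

$$P\big(\Omega(\mathcal D)>K_0\,Q(\partial\mathcal D)^{1/2}\big)\le\tfrac12.\tag{3.4}$$

*Proof.* We use Grothendieck's theorem in the following form (see [12]). Let $T$ be a finite set, and let $\varphi$ be a bilinear form on $\mathbb R^T$ with $|\varphi(f,g)|\le M\|f\|_\infty\|g\|_\infty$. Then there are probabilities $\mu_1,\mu_2$ on $T$ such that $|\varphi(f,g)|\le2M\|f\|_{L^2(\mu_1)}\|g\|_{L^2(\mu_2)}$. In particular, $|\varphi(g,g)|\le\int g^2d\mu$ for a measure $\mu$ of mass $2M$.

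Let $T$ consist of one point from each atom of the algebra generated by $\mathcal C$, and identify $\mathbb R^T$ with the functions which are constant on atoms. Apply the theorem to $\mathrm{Cov}(f(X_i),g(X_j))$ for all $i,j\le n$ with $|i-j|<q$. Here $M=1$ if $i=j$, and $M=4a(|i-j|)$ otherwise. The sum $Q_1$ of the resulting measures has mass at most $8nV(q)$.

Put $\nu=\sum_{i\le n}P(X_i\in\cdot\,)$ and $Q=Q_1+V(q)\nu$. If $g$ is constant on atoms and the $I_j\subset(0,n]$ are disjoint intervals of length at most $q$, then

$$\sum_jES_{I_j}(g)^2\le\int g^2\,dQ.\tag{3.5}$$

Choose an integer $r$ so large that $N=(128pr^2)^p$ satisfies $N2^{-r}\le1/8$. Set

$$\varepsilon=(8r)^{-2},\qquad \delta_0=(16rN)^{-1},\qquad L=\delta_0^{-1/2},\qquad K_0=8\big[(4r+1)(4L+1)+9N^2\big].$$

We prove (3.4) by induction on the cardinality of $\mathcal D$. Write $B=\partial\mathcal D$ and $v=Q(B)^{1/2}$.

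First case: $v\le1/4$. This includes all singletons. We have $\nu(B)\le4v^2\le v\le1/4$. With probability at least $3/4$, none of $X_1,\dots,X_n$ lies in $B$, and then $\Omega(\mathcal D)\le\nu(B)\le v$.

Second case: $v>1/4$, so that $Lv>1$. Form blocks $I_1,\dots,I_k$ from left to right. Close a block as soon as its length reaches $q$, or the sum of $P(X_i\in B)$ over it reaches $Lv$. The last block may be incomplete.

At most $n/q$ blocks are closed by the first rule. At most $\nu(B)/(Lv)\le v/(LV(q))$ are closed by the second. Each of the latter has length in $[Lv,q]$, so (3.1) gives $a(|I_j|)\le V(q)/(2Lv)$. Therefore

$$\chi\le\delta_0+(2L^2)^{-1}\le2\delta_0.$$

Let $\Delta$ be associated with $\Phi_{\mathcal D}$ and these blocks. We have $|1_A-1_{A'}|\le1_B$ for $A,A'\in\mathcal D$, and the sum of $P(X_i\in B)$ over a block is at most $2Lv$. Hence $\Delta\le\max_j|S_{I_j}(1_B)|+4Lv$, and (3.5) gives

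$$E\Delta\le(4L+1)v.\tag{3.6}$$

Next fix $A,A'\in\mathcal D$ and put $U_j=S_{I_j}(1_A-1_{A'})$, so that $\sum EU_j^2\le v^2$. We claim that

$$Z(A,A')=\max_j|U_1+\dots+U_j|\quad\text{satisfies}\quad EZ(A,A')\le9v.\tag{3.7}$$

Let $U_j'=U_j1_{[|U_j|\le v]}$. Let $\mathcal F_j$ be generated by the observations up to $\max I_j$, with $\mathcal F_j$ trivial for $j\le0$. Write

$$U_j=(U_j-U_j')+EU_j'+\big(E(U_j'\mid\mathcal F_{j-2})-EU_j'\big)+\big(U_j'-E(U_j'\mid\mathcal F_{j-2})\big).$$

Each of the first two terms has $L^1$ norm at most $EU_j^2/v$, so together they contribute at most $2v$. By (3.2), the third contributes at most $4v\chi\le4v$. The fourth gives martingale differences along the even indices and along the odd indices, and contributes at most $2\sqrt2\,v$ by Doob's inequality. This proves (3.7).

By Lemma 2, partition $\mathcal D$ into at most $N$ families $\mathcal D_h$ with $Q(\partial\mathcal D_h)\le\varepsilon v^2$. These are proper subfamilies, so (3.4) holds for them. Apply Lemma 1 to each, with $u=2K_0\sqrt\varepsilon\,v$ and $\delta=1/2$. Outside an event of probability at most $N(2^{-r}+2r\delta_0)\le1/4$, we obtain

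$$\max_h\Omega(\mathcal D_h)\le2r(K_0\sqrt\varepsilon\,v+\Delta)=K_0v/4+2r\Delta.$$

Pick $A_h\in\mathcal D_h$. Outside the same event,

$$\Omega(\mathcal D)\le2\max_h\Omega(\mathcal D_h)+\Delta+\sum_{h,h'}Z(A_h,A_{h'})\le\frac{K_0v}2+\Big[(4r+1)\Delta+\sum_{h,h'}Z(A_h,A_{h'})\Big].$$

By (3.6) and (3.7), the bracket has expectation at most $K_0v/8$. It therefore exceeds $K_0v/2$ with probability at most $1/4$, and (3.4) follows. ∎

**Lemma 4.** *Let $U_1,\dots,U_k$ be centred and bounded in absolute value by $h$. Suppose that they are functions of the observations in successive intervals separated by at least $q$ indices. If $0<\gamma\le1/h$ and $y>0$, then*

$$P\Big(\exists j:\ \sum_{i\le j}U_i>y+\frac\gamma2(1+\gamma h)\sum_{i\le j}EU_i^2\Big)\le e^{1-\gamma y}+3k\,a(q).$$

*Proof.* Put $\xi_j=\big(E(e^{\gamma U_j}\mid U_1,\dots,U_{j-1})-Ee^{\gamma U_j}\big)^+$. By (3.2), $P(\sum\xi_j>1)\le3ka(q)$. Since $e^z\le1+z+z^2(1+|z|)/2$ for $|z|\le1$, the sequence

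$$\exp\sum_{i\le j}\Big(\gamma U_i-\frac{\gamma^2}2(1+\gamma h)EU_i^2-\xi_i\Big)$$

is a positive supermartingale starting from $1$. It exceeds $e^{\gamma y-1}$ at some time with probability at most $e^{1-\gamma y}$. ∎

For $\theta>0$ and $0<\eta<1$, put

$$\Psi_\eta(n,\theta)=\exp\Big(-\frac{(1-\eta)\,n\theta^2}{2V(\eta n\theta)}\Big)+\frac{\bar a(n\theta)}\theta.$$

In the next two lemmas, $C$ and the implied constants depend only on $p$ and $\eta$.

**Lemma 5.** *For all $n\ge1$ and $\theta>0$,*

$$P\big(\max_{m\le n}mD_m>n\theta\big)\le C\,\Psi_\eta(n,\theta).\tag{3.8}$$

*Proof.* Put

$$\lambda=n\theta,\qquad t=\frac{\lambda^2}{nV(\eta\lambda)},\qquad R=\frac{\bar a(\lambda)}\theta.$$

It suffices to prove the bound $C(e^{-(1-4\eta)t/2}+R)$ for $\eta\le1/8$, and then to replace $\eta$ by $\eta/8$. We may assume $\theta\le1$ and $R<1$.

Let $s=\min(t,4\log(1/R))$. Then

$$e^{-(1-4\eta)s/2}\le e^{-(1-4\eta)t/2}+R,\tag{3.9}$$

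so we may also assume that $s$ exceeds any given constant depending on $p$ and $\eta$. Since $\lambda^{-2}\le R\le e^{-s/4}$, we have $\lambda\ge e^{s/8}$. Moreover $nV(\eta\lambda)\le\lambda^2/s$, and by (3.1),

$$na(x)/x\le2(\lambda/x)^3R\qquad(0<x\le\lambda).\tag{3.10}$$

We first show that, with $u=(1-\eta)\lambda/4$,

$$P\Big(\max_{m\le n}\big(\|S_{(0,m]}\|-m\theta/2\big)>u\Big)\le e^{-(1-4\eta)s/4}.\tag{3.11}$$

By right continuity and monotone convergence, it is enough to prove this with the supremum in $\|\cdot\|$ restricted to an arbitrary finite family $\mathcal C$.

Put $q=\lfloor\lambda/s^3\rfloor$ and $r=\lceil s\rceil$. For large $s$ we have $rq\le\eta\lambda$ and, by (3.10),

$$\omega:=na(q)/q\le16s^9e^{-s/4}\le\delta_0.$$

The measure $Q$ of Lemma 3 has mass at most $9\lambda^2/s\le\lambda^2$. By Lemma 2, partition $\mathcal C$ into at most $(2ps^4)^p$ families $\mathcal D$ with $Q(\partial\mathcal D)\le\lambda^2/s^4$. Apply Lemma 3, and then Lemma 1 with blocks of length $q$. For each family,

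$$\Omega(\mathcal D)\le r(2K_0\lambda/s^2+4q)=O(\lambda/s)\tag{3.12}$$

outside an event of probability at most $2^{-r}+r\omega$.

Now take one orthant $A$ from each family. Cut $(0,n]$ into groups of $(r+1)q$ indices and a shorter remainder. In the $j$-th group, let $U_j$ be the centred sum of the $1_A(X_i)$ over the first $rq$ indices, and $U_j'$ the centred sum over the last $q$. By (3.3),

$$EU_j^2\le rq\,\lambda^2/(ns),\qquad \sum_jEU_j'^2\le\lambda^2/s^2.$$

Apply Lemma 4 to $\pm U_j$ with $\gamma=(1-\eta)s/\lambda$ and $y=(1-2\eta)\lambda/4$. For large $s$ we have $\gamma rq\le\eta$, so the variance term for the groups completed by time $m$ is at most $m\theta/2$. Apply Lemma 4 also to $\pm U_j'$, with $\gamma=s^{3/2}/\lambda$ and $y=\lambda/\sqrt s$. Here the variance term is at most $\lambda/\sqrt s$. An incomplete group contributes at most $(r+1)q=O(\lambda/s^2)$. Hence

$$|S_{(0,m]}(1_A)|\le m\theta/2+(1-2\eta)\lambda/4+O(\lambda/\sqrt s)\quad\text{for all }m\le n,\tag{3.13}$$

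outside an event of probability $O(e^{-(1-3\eta)s/4}+\omega)$.

Summed over the families, the exceptional probabilities in (3.12) and (3.13) are $O(s^{4p+10}e^{-(1-3\eta)s/4})$. This gives (3.11) for large $s$.

The shifted sequences $(X_{i+m})_{m\ge1}$ satisfy (H3b), so (3.11) holds for them too. We may therefore apply Lemma 1 to $\Phi(I)=\|S_I\|-|I|\theta/2$, this time with $r=2$ and blocks of length $q'=\lfloor\eta\lambda/8\rfloor$. Here $2(u+2\Delta)\le2u+4q'\le\lambda/2$, and the event in (3.8) implies $W_0>\lambda/2$. By (3.10), its probability is at most

$$e^{-(1-4\eta)s/2}+2na(q')/q'\le e^{-(1-4\eta)s/2}+4(16/\eta)^3R.$$

We conclude by (3.9). ∎

**Lemma 6.** *If $(X_n)$ is strictly stationary, then for all $n\ge1$ and $\theta>0$,*

$$P\big(\sup_{m\ge n}D_m>\theta\big)\le C\,\Psi_\eta(n,\theta).\tag{3.14}$$

*Proof.* Let $h,q$ be positive integers, and let $\delta>0$ satisfy $P(\max_{j\le h}\|S_{(0,jq]}\|>q)\le\delta$. We first prove

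$$P\big(\sup_{m\ge hq}D_m>36/h\big)\le16\delta+h\,a(q).\tag{3.15}$$

We may assume $\delta\le1/16$. Extend the sequence to a stationary sequence indexed by $\mathbb Z$. By martingale convergence, (3.2) remains true for the infinite past. Let $\mathcal F_i=\sigma(X_m,\ m\le iq)$, and let $B_i$ be the event that

$$\|S_{((i+1)q,\,(i+1+j)q]}\|>q\quad\text{for some }j\in\{1,\dots,h\}.$$

Let $j_i$ be the least such $j$, with $j_i=h$ if there is none. Define stopping times by $T_0=0$ and $T_{l+1}=T_l+1+j_{T_l}$. Then $\|S_{(T_lq,m]}\|\le3q$ for $T_lq\le m\le T_{l+1}q$.

Split $1_{B_i}=\zeta_i+\xi_i$, where

$$\zeta_i=\frac{\delta\,1_{B_i}}{\max(\delta,P(B_i\mid\mathcal F_i))}.$$

The sequence $(\xi_i)$ is nonnegative and stationary. By (3.2), $E\xi_i=E(P(B_i\mid\mathcal F_i)-\delta)^+\le a(q)$. The maximal ergodic inequality shows that, outside an event of probability at most $ha(q)$,

$$\sum_{0\le i<M}\xi_i\le M/h\quad\text{for all }M\ge1.\tag{3.16}$$

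The variable $\zeta_{T_l}$ lies in $[0,1]$, is $\mathcal F_{T_{l+1}}$-measurable, and satisfies $E(\zeta_{T_l}\mid\mathcal F_{T_l})\le\delta$. Since $\delta^{-z}\le1+z/\delta$ on $[0,1]$, we get $E\prod_{l<N}\delta^{-\zeta_{T_l}}\le2^N$. By Markov's inequality, outside an event of probability at most $\sum_{N\ge2}(2\sqrt\delta)^N\le8\delta$,

$$\sum_{0\le l<N}\zeta_{T_l}\le N/2\quad\text{for all }N\ge2.\tag{3.17}$$

Assume (3.16) and (3.17). For $m\ge hq$, put $M=\lceil m/q\rceil$ and let $N$ be the number of $l\ge0$ with $T_l<M$. When $B_{T_l}$ fails, $T_{l+1}-T_l=h+1$. So it fails for at most $1+M/h\le2M/h$ of these $l$. Hence either $N=1$ or $N\le2M/h+M/h+N/2$. In both cases $N\le6M/h$, and $mD_m\le3qN\le36m/h$. This proves (3.15).

To prove (3.14), we may assume $\theta\le1\le n\theta$. Take

$$h=\lceil36/\theta\rceil\le37/\theta,\qquad q=\lceil37n\theta\rceil\le38n\theta.$$

Then $q/h\ge n\theta^2$ and $h\bar a(q)\le37\bar a(n\theta)/\theta$, so $\Psi_{\eta/38}(hq,1/h)\le37\Psi_\eta(n,\theta)$. Since $hq\le1406n$, Lemma 5, (3.15) and (3.1) give the required bound for the supremum over $m\ge1406n$.

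The remaining $m$ are covered by $O(1)$ ranges $[n',n'']$ with $n\le n'\le1406n$ and $n''=\lfloor(1+\eta/2)n'\rfloor$. On such a range, $D_m>\theta$ implies $mD_m>n'\theta$. By Lemma 5, the corresponding probability is at most

$$C\,\Psi_{\eta/1406}(n'',\theta n'/n'')\le2C\,\Psi_\eta(n,\theta).\qquad∎$$

**Lemma 7.** *Assume (H2). Let $Y,Y_1,Y_2,\dots$ be independent, identically distributed and centred, and put $H(x)=EY^21_{[|Y|\le x]}$. If $\sum P(|Y|\ge b_n)<\infty$, then with probability one*

$$\limsup_{n\to\infty}\frac{|Y_1+\dots+Y_n|}{b_n}=\sup\Big\{K\ge0:\ \sum_n\frac1n\exp\Big(-\frac{K^2n\theta_n^2}{2H(b_n)}\Big)=\infty\Big\}.$$

*If $\sum P(|Y|\ge b_n)=\infty$, the upper limit is infinite with probability one.*

The first assertion is Theorem 3 of Einmahl and Li [9]. The second follows from the Borel–Cantelli lemma, because $b_{M^2n}\ge Mb_n$ gives $\sum P(|Y|\ge Mb_n)=\infty$ for every positive integer $M$.

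**Proof of theorem 1.** Put $c_n=n$. Then

$$w_n=\frac{c_{n+1}}{c_n}-1\le\frac1n,\qquad c_n\uparrow\infty,\qquad c_n\theta_n\ \text{ and }\ b_n/\sqrt{c_n}\ \text{ are nondecreasing.}\tag{3.18}$$

We begin with some consequences of (H2) and (3.18), which will serve again for Theorem 2.

Fix $\rho>1$ and put

$$n_l=\min\{n:c_n\ge\rho^l\},\qquad x_l=b_{n_l},\qquad \vartheta_l=\theta_{n_l}.$$

Then $c_{n_l}\sim\rho^l$ and $\sum_{n_l\le n<n_{l+1}}w_n\to\log\rho$. For large $l$ we have $\vartheta_l\le\rho^2\vartheta_{l+1}$ and $x_{l+1}\ge\rho^{1/3}x_l$.

Suppose that $J<\infty$. For large $l$ and $n_{l-1}\le n<n_l$,

$$\frac{a(b_n)}{\theta_n}\ge\rho^{-2}\,\frac{a(x_l)}{\vartheta_l},\qquad t_n=\theta_n\frac{b_n}{V(b_n)}\le\rho^2t_{n_l}.$$

Hence $\sum a(x_l)/\vartheta_l<\infty$, and

$$\sum_l\exp(-K^2\rho^2t_{n_l}/2)<\infty\quad\text{for every }K>\Lambda.\tag{3.19}$$

Since $x_l\vartheta_l$ is nondecreasing and $x_l$ grows geometrically, $\sum_{l\ge j}(x_l^2\vartheta_l)^{-1}\le C(x_j^2\vartheta_j)^{-1}$, with $C$ independent of $j$. Also $\int_{x_{j-1}}^{x_j}u\,a(u)\,du\le x_j^2a(x_{j-1})$. Exchanging the order of summation, we obtain

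$$\sum_l\frac{\bar a(x_l)}{\vartheta_l}\le C+C\sum_j\frac{a(x_{j-1})}{\vartheta_j}<\infty.\tag{3.20}$$

It follows that $\sum w_n\bar a(b_n)/\theta_n<\infty$. Now $a(cx)\le2c^{-2}\bar a(x)$ for $0<c\le1$, and the same reasoning applies to any constant multiple of $(\theta_n)$. Therefore, for every $c>0$,

$$J<\infty\iff\sum_nw_n\,a(cb_n)/\theta_n<\infty.\tag{3.21}$$

(i) We may assume $\Lambda<\infty$. Let $K>\Lambda$, and choose $\eta$ with $\eta K\rho^4\le1$ and $1-\eta\ge\rho^{-2}$. Let $E_l$ be the event that $D_n>K\rho^4\theta_n$ for some $n\in[n_l,n_{l+1})$. It implies $\max_{m\le n_{l+1}}mD_m>K\rho^4x_l$. For large $l$ we have $n_{l+1}\le\rho^2n_l$, so Lemma 5 gives

$$P(E_l)\le C\exp(-K^2\rho^2t_{n_l}/2)+C\,\bar a(x_l)/\vartheta_l.\tag{3.22}$$

By (3.19) and (3.20), with probability one only finitely many $E_l$ occur. Letting $\rho\downarrow1$ and $K\downarrow\Lambda$ gives (2.2).

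(ii) Suppose first that $\int_0^\infty a<\infty$. Take the $X_i$ independent and uniform, and apply Lemma 7 to the centred indicator of an orthant of probability $1/2$. For large $n$ we have $H(b_n)=1/4\ge V(b_n)/(4V(\infty))$. Since $w_n\le1/n$, this gives (2.3) with $\kappa=(4V(\infty))^{-1/2}$.

Suppose next that $\int_0^\infty a=\infty$ and that $a$ is convex for large $x$. We use a regenerative sequence; for the link between renewal theory and sharp mixing conditions, see [1] and [15, Chapter 9].

Choose an integer $k_0\ge1$ such that $a$ is convex on $[k_0,\infty)$ and $a(k_0)\le1/2$. Put $\pi_k=a(k+k_0)$. By convexity, there are independent nonnegative integer variables $L_i$, $i\in\mathbb Z$, each distributed as a variable $L$ with

$$P(L>k)=\pi_k-\pi_{k+1}\qquad(k\ge0).$$

Call $j$ *vacant* if $i+L_i\le j$ for all $i\le j$. The probability $v$ of this event satisfies $1-\pi_0\le v<1$. Using further independent uniform variables, let $X_j$ be uniform on $[0,v]\times[0,1]^{p-1}$ if $j$ is vacant, and uniform on $(v,1]\times[0,1]^{p-1}$ otherwise. The sequence $(X_j)$ is strictly stationary and ergodic, and each $X_j$ is uniform on $[0,1]^p$.

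For $k\ge1$, the future $(X_j)_{j\ge k}$ depends on the variables of index at most $0$ only through $Z=\sup_{i\le0}(i+L_i-k)^+$. We have $P(Z\ne0)\le\pi_k$. Replacing $Z$ by an independent copy yields a copy of the future which is independent of the past, and which equals the true future with probability at least $1-2\pi_k$. Hence $\beta(k)\le2\pi_k\le2a(k)$, and (H3a) holds.

Let $\sigma_0<\sigma_1<\cdots$ be the positive vacant integers. They are stopping times for $(L_i)$, and vacancy after $\sigma_j$ depends only on the $L_i$ with $i>\sigma_j$. So the gaps $\sigma_j-\sigma_{j-1}$ are independent and identically distributed. By the ergodic theorem, $\sigma_j/j\to1/v$. Thus the variables $Y_j=\sigma_j-\sigma_{j-1}-1/v$ are centred. Since $v\ge1/2$, they satisfy $Y_j\ge L_{\sigma_{j-1}+1}-1$.

Evaluating the empirical distribution function at $(v,1,\dots,1)$ gives

$$\sigma_jD_{\sigma_j}\ge|j+1-v\sigma_j|=v\,|Y_1+\dots+Y_j|+O(1).$$

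Since $b_{\sigma_j}\le b_j\sigma_j/j$, it follows that

$$\limsup_n\theta_n^{-1}D_n\ge v^2\limsup_j|Y_1+\dots+Y_j|/b_j.\tag{3.23}$$

We show that the last upper limit is at least $\Lambda$. By Lemma 7, we may assume $\sum P(|Y|\ge b_n)<\infty$. With $m=\lfloor x\rfloor\ge1$,

$$E\min(|Y|,x)^2\ge E\min(L,m)^2-2EL=2\sum_{k=1}^{m-1}\pi_k-(2m-1)\pi_m-\pi_0\ge V(x)-2xa(x)-O(1).$$

Since $V(b_n)\to\infty$, this yields

$$H(b_n)\ge V(b_n)\big(1-t_ne_n-o(1)\big),\qquad\text{where }\ e_n=\frac{2a(b_n)}{\theta_n}+nP(|Y|>b_n).$$

Note that $\sum w_ne_n<\infty$, because $J<\infty$ and $w_n\le1/n$.

Let $0<K<\Lambda$ and $0<\eta<1/2$. If $t_ne_n>\eta$, then $\exp(-K^2t_n/2)\le2e_n/(K^2\eta)$. So the series $\sum w_n\exp(-K^2t_n/2)$ still diverges when it is restricted to the $n$ with $t_ne_n\le\eta$. For all large such $n$, $H(b_n)\ge(1-2\eta)V(b_n)$. Using $w_n\le1/n$ again, Lemma 7 shows that the upper limit is at least $K(1-2\eta)^{1/2}$, and hence at least $\Lambda$. By (3.23), (2.3) holds with $\kappa=(1-a(k_0))^2$, which tends to $1$ as $k_0\to\infty$.

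Finally, we remove the convexity. Let $g(y)$ be the length of $\{x\ge0:a(x)>y\}$, and put

$$\hat a(x)=\int_0^1\big(1-x/g(y)\big)^+dy,$$

where the integrand is $0$ if $g(y)=0$. This function is convex and satisfies (H1). For $x>0$,

$$\tfrac12a(2x)\le\hat a(x)\le a(x),\qquad \int_0^x\hat a\ \ge\ \tfrac12\int_0^1\min(x,g(y))\,dy=\tfrac12\int_0^xa.\tag{3.24}$$

Replacing $a$ by $\hat a$ keeps $J$ finite and divides $\Lambda$ by at most $\sqrt2$. This completes the proof of (ii).

(iii) By (3.21) and Cauchy's condensation test, $\sum_ja(Kb_{2^j})/\theta_{2^j}=\infty$ for every $K>0$. Choose $K_j\to\infty$ so slowly that

$$K_j\theta_{2^j}\to0,\qquad \sum_j\frac{a(K_jb_{2^j})}{K_j\theta_{2^j}}=\infty.$$

For each large $j$, place in $(2^j,2^{j+1}]$ exactly $\lfloor2^j/m_j\rfloor$ disjoint blocks of length $m_j=\lfloor K_jb_{2^j}\rfloor$. Start from independent uniform vectors. Independently for each block, with probability $a(m_j)$, replace all its vectors by its first one. The marginal laws remain uniform.

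The observations up to time $m$ and those from time $m+k$ onward are independent, unless one block contains both $m$ and $m+k$. In that case $m_j>k$. On that block, the joint law and the product law both dominate $(1-a(m_j))^2$ times the law of independent uniform vectors. Hence $\beta(k)\le2a(k)$.

By the Borel–Cantelli lemma, with probability one infinitely many blocks are altered. For an altered block $I$, the centred empirical sum has a jump of size $m_j$, so $\|S_I\|\ge m_j/2$. Hence $nD_n\ge m_j/4$ for some $n\in[2^j,2^{j+1}]$. For this $n$ we have $b_n\le2b_{2^j}$. Since $K_j\to\infty$, (iii) follows. ∎

**Proof of theorem 2.** Put $c_n=1/\theta_n$. By (H2), the conditions (3.18) hold for the new weights. Therefore (3.19) and (3.20) hold when $J<\infty$, and (3.21) holds in all cases.

(i) With the same notation as before, $E_l$ implies $\sup_{m\ge n_l}D_m>K\rho^2\vartheta_l$ for large $l$. Lemma 6 then gives (3.22), and (2.2) follows.

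(ii) The examples in part (ii) of the preceding proof are strictly stationary. Their analysis used only $J<\infty$ and $w_n\le1/n$, so it applies unchanged.

(iii) By (3.21) and (3.24), we may replace $a$ by $\hat a$, and so assume that $a$ is convex. Since $J=\infty$, $a$ is positive everywhere. We can therefore use the regenerative sequence constructed above. We claim that

$$\sum_nP(L>Kb_n)=\infty\quad\text{for every }K>0.\tag{3.25}$$

Let $T$ be the first $n$ with $Kb_n\ge L$. If (3.25) fails, then $ET<\infty$. Since $w_n/\theta_n=1/\theta_{n+1}-1/\theta_n$,

$$\sum_n\frac{w_n}{\theta_n}\,L\,1_{[L>Kb_n]}\le\frac L{\theta_T}\le KT.$$

On the other hand, $\pi_k=E(L-k)^+$, so $a(2Kb_n)\le EL1_{[L>Kb_n]}$ for large $n$. Taking expectations gives $\sum w_na(2Kb_n)/\theta_n<\infty$. By (3.21), this contradicts $J=\infty$, and (3.25) is proved.

By (3.25) and the Borel–Cantelli lemma, with probability one $L_{n+1}>Kb_n$ for infinitely many $n$. For such $n$, put $m=\lceil Kb_n\rceil$. None of $n+1,\dots,n+m$ is vacant, so

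$$nD_n+(n+m)D_{n+m}\ge vm\ge vKb_n.$$

For large $n$ we have $m\le n$, and hence $b_{n+m}\le2b_n$. Therefore $\limsup\theta_n^{-1}D_n\ge vK/3$ with probability one. Since $K$ is arbitrary, the upper limit is infinite. ∎

REFERENCES

1. Berbee, H. — *Convergence rates in the strong law for bounded mixing sequences.* Probab. Theory Related Fields 74, 1987, 255–270.
2. Berkes, I., Philipp, W. — *An almost sure invariance principle for the empirical distribution function of mixing random variables.* Z. Wahrsch. verw. Gebiete 41, 1977, 115–137.
3. Billingsley, P. — *Convergence of probability measures.* Wiley, New York, 1968.
4. Bücher, A. — *A note on weak convergence of the sequential multivariate empirical process under strong mixing.* arXiv:1304.5113, 2013.
5. Chung, K.L. — *An estimate concerning the Kolmogoroff limit distribution.* Trans. Amer. Math. Soc. 67, 1949, 36–50.
6. Dedecker, J., Merlevède, F., Rio, E. — *Strong approximation of the empirical distribution function for absolutely regular sequences in $\mathbb R^d$.* Electron. J. Probab. 19, no. 9, 2014.
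7. Dedecker, J., Merlevède, F., Rio, E. — *Deviation inequalities for dependent sequences with applications to strong approximations.* arXiv:2307.02255, 2023.
8. Dhompongsa, S. — *A note on the almost sure approximation of the empirical process of weakly dependent random vectors.* Yokohama Math. J. 32, 1984, 113–121.
9. Einmahl, U., Li, D. — *Some results on two-sided LIL behavior.* Ann. Probab. 33, 2005, 1601–1624.
10. Hoffmann-Jørgensen, J. — *Sums of independent Banach space valued random variables.* Studia Math. 52, 1974, 159–186.
11. Kiefer, J. — *On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm.* Pacific J. Math. 11, 1961, 649–660.
12. Pisier, G. — *Grothendieck's theorem, past and present.* Bull. Amer. Math. Soc. 49, 2012, 237–323.
13. Rahmania, N. — *On the rate of convergence in the Glivenko–Cantelli theorem.* An. Ştiinţ. Univ. "Al. I. Cuza" Iaşi, s. I a, Matematică 37, f. 3, 1991.
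14. Rio, E. — *A maximal inequality and dependent Marcinkiewicz–Zygmund strong laws.* Ann. Probab. 23, 1995, 918–937.
15. Rio, E. — *Asymptotic theory of weakly dependent random processes.* Springer, Berlin, 2017.
16. Yoshihara, K. — *Note on an almost sure invariance principle for some empirical processes.* Yokohama Math. J. 27, 1979, 105–110.
17. Zähle, H. — *Marcinkiewicz–Zygmund and ordinary strong laws for empirical distribution functions and plug-in estimators.* arXiv:1301.0726, 2013.
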